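\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Exp}{{\sf E}}
\newcommand{\Pro}{{\sf P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\lv}{\underline{v}}
\newcommand{\uv}{\overline{v}}

\begin{document}
\title[Change-detection for likelihood ratios with jumps]{Sharp bounds for sequential change-detection when the likelihood ratio has jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the log-likelihood ratio is continuous, the CUSUM test is optimal for the Kullback--Leibler version of Lorden's criterion, and its delay is a function $v(\gamma)$ of the false alarm level alone. We remove the continuity assumption. For arbitrarily dependent observations, in discrete or continuous time, whose log-likelihood ratio has jumps in $[-a,b]$, we find in closed form the infimum and the supremum of the optimal delay over all models. Apart from very small $\gamma$, they lie between $v(\gamma)-a^2/18$ and $v(\gamma)+b^2/8$, and both constants are best possible. The upper bound comes from a CUSUM recursion with a predictable correction, whereas the ordinary CUSUM test can lose an amount of order $b$. We also treat conditionally Gaussian observations, including sampled fractional Brownian motion.
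\end{abstract}

\maketitle

\section{Introduction}
A system is monitored, and at an unknown time its law changes. An alarm should follow soon after the change and should rarely precede it. In most applications the data come as counts or as discrete samples, and they are neither independent nor stationary.

The conflict between speed and reliability has been formalized in a Bayesian way by Shiryaev \cite{shi63} and in a minimax way by Pollak \cite{pol} and Lorden \cite{lor}. We follow Lorden, who takes the worst case over the time of the change and over the preceding observations. For this criterion the CUSUM test of Page \cite{page} is exactly optimal for i.i.d.\ data (Moustakides \cite{m86}, Ritov \cite{rit}) and for Brownian motion (Shiryaev \cite{shi96}, Beibel \cite{bei}). Moustakides \cite{m04} replaced elapsed time by Kullback--Leibler (K-L) information and obtained optimality for It\^o processes. Chronopoulou and Fellouris \cite[Theorem 2.1]{cf} extended this to every model whose log-likelihood ratio is continuous and has divergent quadratic variation. Their theorem gives the optimal delay explicitly, and it is the same function $v(\gamma)$ of the false alarm level $\gamma$ in all these models.

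With jumps, exact optimality of CUSUM has been proved under homogeneity assumptions. El Karoui, Loisel and Salhi \cite{els} treat a proportional change in the intensity of a doubly stochastic Poisson process, and Figueroa-L\'opez and \'Olafsson \cite{fo} treat L\'evy processes. For general dependent data, the theory initiated by Lai \cite{lai} and surveyed in \cite{tbfx} identifies the leading term of the optimal delay as $\gamma\to\infty$, assuming a law of large numbers for the log-likelihood ratio. The closest non-asymptotic result that we know is due to Fellouris and Moustakides \cite[Theorem 1]{fm}. For continuous log-likelihood ratios reported each time they move by a given amount, they bound the loss in K-L delay by a multiple of that amount.

Here we extend the theorem of \cite{cf} to likelihood ratios with jumps, with no assumption on the dependence structure. If the jumps of the log-likelihood ratio lie in $[-a,b]$, the optimal K-L delay lies between two explicit curves, neither of which can be improved. The lower curve depends only on $a$ and the upper one only on $b$. They are within $a^2/18$ and $b^2/8$ of $v$, uniformly in $\gamma$, and the case $a=b=0$ is the theorem of \cite{cf}. The effect of jumps on the optimal delay is thus of second order. Their effect on the CUSUM test can be of first order, so a different rule is needed.

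Several ingredients come from earlier work. In the lower bound we average over change points placed at the successive minima of the likelihood ratio, as in \cite{m86,rit,m04}. In the upper bound we carry a constraint on an expectation as a state variable, a familiar device in stochastic control \cite{bet}. The resulting correction is related to the boosting by which Fischer and Ramdas \cite{fr} avoid overshoot in sequential tests. For i.i.d.\ Gaussian data, a cancellation of first-order terms is already suggested by Siegmund's corrected diffusion approximations \cite{sie}.

Section 2 contains the general theorem and the extremal models. Section 3 deals with sampled fractional processes, whose jumps are unbounded, and Section 4 concludes.

\section{The optimal delay for processes with jumps}
\subsection{Problem formulation}
A \emph{model} is a space with a right-continuous filtration $\{\cF_t\}$ and two probability measures, $\Pro_\infty$ (no change) and $\Pro_0$ (change at time $0$), which agree on $\cF_0$ and are equivalent on each $\cF_t$. The null sets of every $\cF_t$, $t<\infty$, are added to $\cF_0$. Let $u_t$ be the c\`adl\`ag version of $\log(d\Pro_0/d\Pro_\infty)|_{\cF_t}$. As in \cite{cf}, the law $\Pro_\tau$ with change at time $\tau$ has density $e^{u_t-u_{t\wedge\tau}}$ with respect to $\Pro_\infty$ on $\cF_t$. So, given the past at time $\tau$, the future has the same law under $\Pro_\tau$ as under $\Pro_0$. Discrete time is the case $\cF_t=\cH_{\lfloor t\rfloor}$ for a filtration $\{\cH_n\}$. We refer to \cite[Chapter I]{js} for stochastic calculus with jumps.

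We assume that $u$ is locally integrable under both measures, which is automatic when its jumps are bounded. By Jensen's inequality and the Doob--Meyer decomposition, there are predictable increasing processes $I^0,I^\infty$, vanishing at $0$, such that $u-I^0$ is a $\Pro_0$-local martingale and $u+I^\infty$ is a $\Pro_\infty$-local martingale. They measure the accumulated K-L information. If $u$ is continuous, both equal $\frac12\langle u\rangle$.

Since $u$ may live on a lattice, we allow randomization. Let $U$ be a sequence of independent uniform variables, independent of the observations under both measures. A \emph{rule} is a stopping time $T$ of a right-continuous filtration $\{\cG_t\}$ with $\cF_t\subset\cG_t\subset\cF_t\vee\sigma(U)$. The processes $u,I^0,I^\infty$ keep their meaning in such a filtration. We set
\[
\cJ_M[T]:=\sup_{\tau\ge0}\operatorname{ess\,sup}\Exp_\tau[(I^0_T-I^0_\tau)^+\mid\cG_\tau],
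\qquad \Gamma[T]:=\Exp_\infty[I^\infty_T],
\]
so that the worst case also covers the past randomization. The optimal delay is
\[
V(\gamma):=\inf\{\cJ_M[T]:\Gamma[T]\ge\gamma\},\qquad\gamma>0.
\]
For continuous $u$ this is the criterion of \cite{m04,cf}. In general it is that of \cite{fm}, written with compensators. Lorden's original problem is obtained by replacing $I^0_t$ and $I^\infty_t$ with $t$, and we denote its delay by $\cJ_L$.

For $0\le a,b<\infty$, let $\cC(a,b)$ be the class of all models such that, $\Pro_\infty$-a.s.,
\begin{equation}\label{class}
-a\le u_t-u_{t-}\le b\quad\text{for all }t>0,\qquad \lim_{t\to\infty}I^\infty_t=\infty .
\end{equation}

\subsection{Main result}
The CUSUM test with threshold $k$ is
\[
S_k:=\inf\{t:y_t\ge k\},\qquad y_t:=u_t+\ell_t,\qquad \ell_t:=-\inf_{s\le t}u_s .
\]
Let $g(x):=e^{-x}+x-1$ and $h(x):=e^x-x-1$, and let $v:=g\circ h^{-1}$, where all inverses are taken on $[0,\infty)$. We also need
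\[
\beta(b):=b\coth(b/2)-2,\qquad z_a:=\log\frac{e^ag(a)}{h(a)},\qquad \beta(0):=z_0:=0,
\]
and the following increasing functions of $c\ge0$:
\begin{equation}\label{gb}
\begin{split}
g_b(c)&:=g(c)+\tfrac12 b\,(1-e^{-c})+\tfrac12\beta(b)(1+e^{-c}),\\
h_b(c)&:=h(c)+\tfrac12 b\,(e^{c}-1)+\tfrac12\beta(b)(e^{c}+1).
\end{split}
\end{equation}
The two curves are
\[
\lv_a(\gamma):=v(\gamma+h(z_a))-g(z_a),\qquad \uv_b(\gamma):=g_b(h_b^{-1}(\gamma)),
\]
the second being defined for $\gamma\ge\beta(b)$. Finally, $d_*(a,b):=b\min\{1,(a+b)/2\}$.

\begin{theorem}\label{MAIN}
Let $a,b\ge0$ and $\gamma>0$.
\begin{enumerate}
\item[(i)] In every model of $\cC(a,b)$,
\[
V(\gamma)\ge\lv_a(\gamma)\ge v(\gamma)-a^2/18 .
\]
\item[(ii)] If $v(\gamma)\ge d_*(a,b)$, then in every model of $\cC(a,b)$,
\[
V(\gamma)\le\uv_b(\gamma)\le v(\gamma)+b^2/8 .
\]
In discrete time, the compensated CUSUM test defined below, with $h_b(c)=\gamma$, has $\Gamma\ge\gamma$ and $\cJ_M\le\uv_b(\gamma)$.
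\item[(iii)] The minimum of $V(\gamma)$ over $\cC(a,b)$ is $\lv_a(\gamma)$. If $v(\gamma)\ge d_*(a,b)$, the supremum is $\uv_b(\gamma)$.
\end{enumerate}
If $I^0_t=\kappa_0t$ and $I^\infty_t=\kappa_\infty t$ for positive constants $\kappa_0,\kappa_\infty$, the value of Lorden's original problem is $V(\kappa_\infty\gamma)/\kappa_0$ and is bounded accordingly.
\end{theorem}

The condition in (ii) excludes only delays comparable to the information in one jump. Since $V$ is nondecreasing, $V(\gamma)\le\max\{v(\gamma),d_*(a,b)\}+b^2/8$ for all $\gamma$. Since $\lv_0=\uv_0=v$, downward jumps alone never increase the optimal delay and upward jumps alone never decrease it.

The constants $1/18$ and $1/8$ are optimal. Indeed, as $\gamma\to\infty$, the gaps $v-\lv_a$ and $\uv_b-v$ tend to $g(z_a)$ and $q-1-\log q$, where $q:=b/(1-e^{-b})$. These limits are equivalent to $a^2/18$ and $b^2/8$ as $a,b\to0$.

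To recover \cite[Theorem 2.1]{cf}, note that $d\ell$ is carried by $\{y=0\}$. If $\ell$ is continuous, integration by parts in $e^{\pm y}=e^{\pm u}e^{\pm\ell}$ therefore shows that
\begin{equation}\label{cus}
\begin{split}
&g(y)-I^0\ \text{ is a $\Pro_0$-local martingale},\\
&h(y)-I^\infty\ \text{ is a $\Pro_\infty$-local martingale}.
\end{split}
\end{equation}
In $\cC(0,0)$ this gives $\cJ_M[S_k]\le g(k)$ and $\Gamma[S_k]=h(k)$, so $S_k$ is optimal by (i).

The proof is organized around the function
\[
F(z):=e^zg(z)-h(z)=(z-2)e^z+z+2=(e^z-1)\beta(z),\qquad z\in\mathbb R .
\]
Plot $F(z)$ against $e^z\ge1$. The line with slope $v(\gamma)$ and intercept $-\gamma$ is a tangent of this graph, and the line with slope $\uv_b(\gamma)$ and the same intercept is a chord. The first lemma collects the facts of this kind that we need. We write $x^\pm:=\max\{\pm x,0\}$.

\begin{lemma}\label{L0}
{\rm(a)} On $[0,\infty)$, $\beta$ is convex and strictly increasing, and $\beta(b)\le\min\{b,b^2/6\}$.

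{\rm(b)} $F(z)^+$ and $F(z)^-$ are convex functions of $e^z$, and
\begin{equation}\label{tan}
e^zg(k)-h(k)\le F(z)^+,\qquad z\in\mathbb R,\ k\ge0 .
\end{equation}

{\rm(c)} We have $0\le z_a\le a/3$ and, for $0\le s\le a$,
\[
F(z_a)-F(z_a-s)\le e^{z_a}g(z_a)(1-e^{-s}).
\]

{\rm(d)} Let $b>0$, $c\ge0$, $d=g_b(c)$, $\gamma=h_b(c)$ and $\psi(z):=F(z)+\gamma-de^z$. Then
\begin{equation}\label{chord}
\psi(c+s)=e^c(e^s-1)\bigl(g_s(c)-g_b(c)\bigr),\qquad s\ge0 .
\end{equation}
Moreover, $\psi\ge0$ on $[0,c]$ and $0\le d-v(\gamma)\le\min\{b^2/8,\beta(b)\}$.
\end{lemma}

\begin{proof}
(a) With $t=b/2$ we have $\beta''(b)=(t\coth t-1)/\sinh^2t>0$, and $\beta'(0)=0$. The bounds follow from $t\coth t\le1+\min\{t,t^2/3\}$.

(b) The function $R\mapsto F(\log R)$ has derivative $g(\log R)$ and second derivative $(R-1)/R^2$. It vanishes at $R=1$ together with its derivative. This gives the convexity, and \eqref{tan} is the tangent inequality at $R=e^k$.

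(c) The ratio $e^{z_s}=\int_0^s(1-e^{-x})dx\big/\int_0^sxe^{-x}dx$ is at least $1$ and increasing in $s$, because the same holds for the ratio $(e^x-1)/x$ of the integrands. Hence, for $z=z_a$ and $s\le a$,
\[
F(z-s)-F(z)+e^zg(z)(1-e^{-s})=e^{z-s}h(s)-g(s)\ge0 .
\]
The bound $z_a\le a/3$ follows, with $x=a/3$, from
\begin{align*}
e^{-x}h(a)-e^xg(a)&=2\sinh2x+2\sinh x-6x\cosh x\\
&=2\sum_{j\text{ odd}}(2^j+1-3j)\frac{x^j}{j!}\ge0 .
\end{align*}

(d) Direct computation gives $\psi(c)=0$ and $F(c+s)-F(c)=e^c(e^s-1)g_s(c)$, whence \eqref{chord}. Thus $\psi$ vanishes at $c$ and $c+b$. By (b), it is nonpositive between these points and nonnegative on $[0,c]$. Let
\[
\varphi(z):=e^{-z}\psi(z)=z-2-d+(z+2+\gamma)e^{-z}.
\]
Since $\varphi'(z)=e^{-z}(h(z)-\gamma)$, Rolle's theorem places $k=h^{-1}(\gamma)$ in $(c,c+b)$, and $d-v(\gamma)=-\varphi(k)\ge0$. Now $\varphi(z)-z$ is a concave function of $e^{-z}$, so it lies above its chord. For $0\le s\le b$ and $q=b/(1-e^{-b})$ this gives
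\[
-\varphi(c+s)\le q(1-e^{-s})-s\le q-1-\log q .
\]
With $t=b/2$, the right-hand side equals
\[
t\coth t-1+\log\frac{\sinh t}{t}=\frac{\beta(b)}2+\frac12\int_0^b\frac{\beta(s)}s\,ds .
\]
By (a), this is at most $b^2/12+b^2/24$. It is also at most $\beta(b)$, since $\beta(s)/s$ increases.
\end{proof}

The next lemma applies to every model and is the source of all our lower bounds. The free parameter $z$ is what makes the bound in (i) sharp. We write $\ell^c$ for the continuous part of $\ell$ and $\Delta\ell$ for its jumps.

\begin{lemma}\label{L1}
Let $T$ be a rule with $J:=\cJ_M[T]<\infty$, let $z\ge0$, and set
\[
\Pi_t:=e^zg(z)\,\ell^c_t+\sum_{s\le t}\bigl(F(z)-F(z-\Delta\ell_s)\bigr).
\]
There are bounded stopping times $T_n\uparrow T$ such that, for each $S=T_n$,
\begin{align}
\Exp_\infty[e^{y_S}]&=1+\Exp_\infty\Bigl[\ell^c_S+\sum_{s\le S}(1-e^{-\Delta\ell_s})\Bigr],\label{mass}\\
\Gamma[S]&\le\Exp_\infty\bigl[Je^{z+y_S}-F(z+y_S)\bigr]+F(z)+\Exp_\infty[\Pi_S],\label{low}
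\end{align}
and all these expectations are finite.
\end{lemma}

\begin{proof}
Put $L=e^u$, $N=e^{z+\ell}$ and $R=LN$. We use integration by parts in the form $d(AY)=A_-\,dY+Y\,dA$, for $A$ of finite variation. Since $d\ell$ is carried by $\{y=0\}$,
\begin{equation}\label{R}
R_t=e^z+\int_0^tN_-\,dL+e^z\Bigl(\ell^c_t+\sum_{s\le t}(1-e^{-\Delta\ell_s})\Bigr).
\end{equation}
Next, apply the same formula to
\[
F(z+y)=N\cdot(Lu)+N(\log N-2)\cdot L+u+\log N+2 .
\]
The terms in which a function of $N$ is differentiated add up to $F'(z+y)\,d\ell^c$ plus the jumps $F(z+y)-F(z+y-\Delta\ell)$, that is, to $d\Pi$. Therefore
\[
F(z+y_t)=F(z)+\Pi_t+\int_0^tN_-\,d(Lu)+\int_0^tN_-(\log N_--2)\,dL+u_t .
\]
Under $\Pro_\infty$, both $L(u-I^0)$ and $LI^0-\int L_-\,dI^0=\int I^0\,dL$ are local martingales, the latter because $I^0$ is predictable. Consequently
\begin{equation}\label{FM}
F(z+y)-F(z)-\Pi-\int R_-\,dI^0+I^\infty
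\end{equation}
is a $\Pro_\infty$-local martingale.

Choose bounded stopping times increasing to $\infty$ that reduce \eqref{FM} and $\int N_-\,dL$. Choose them so that, up to each one, $\ell$ is $\Pro_\infty$-integrable and the predictable processes $I^0$, $I^\infty$ and $\int R_-\,dI^0$ are bounded. Let $T_n$ be their minima with $T$. The variable $\Pi_S$ is integrable, as $F'$ is bounded on $(-\infty,z]$. Now \eqref{R} gives \eqref{mass}. By \eqref{FM}, inequality \eqref{low} will follow from
\begin{equation}\label{avg}
\Exp_\infty\int_0^SR_-\,dI^0\le J\,\Exp_\infty[R_S].
\end{equation}
Since $\int N_-\,dI^0$ is predictable, the left-hand side of \eqref{avg} equals
\[
\Exp_0\int_0^SN_-\,dI^0=\Exp_0\Bigl[N_0I^0_S+\int_{(0,S]}(I^0_S-I^0_t)\,dN_t\Bigr].
\]
As $N$ is adapted and increasing, we may replace $I^0_S-I^0_{t\wedge S}$ by its optional projection $\Exp_0[I^0_S\mid\cG_t]-I^0_{t\wedge S}$. This process is c\`adl\`ag and is a.s.\ at most $J$ at each fixed time, hence at all times simultaneously. So the expectation is at most $J\,\Exp_0[N_S]=J\,\Exp_\infty[R_S]$.
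\end{proof}

We now construct the rule behind (ii), first in discrete time. Let $X_n:=u_n-u_{n-1}$, assumed integrable under both measures. Conditional expectations of functions of $X_{n+1}$ are computed from its regular conditional laws given $\cH_n$. Fix $b>0$ and $c\ge0$, and put
\[
d:=g_b(c),\quad\gamma:=h_b(c),\quad D(y):=d-g(y),\quad W(y):=\gamma-h(y).
\]
On $[0,c]$ the functions $D$ and $W$ are positive and decreasing, and $W(c)=e^cD(c)$.

The number $D(y)$ is the expected delay that the rule may still spend when its statistic equals $y$. If the statistic is moved to $w$ before the next observation, and a tie at the threshold is resolved by continuing with probability $\pi$, the amount needed is
\[
\Lambda_n(w,\pi):=\Exp_0\bigl[X+D((w+X)^+)\bigl(\ind{w+X<c}+\pi\ind{w+X=c}\bigr)\bigm|\cH_n\bigr],
\]
where $X=X_{n+1}$. The \emph{compensated CUSUM test} $\nu$ starts from $Y_0=0$. Having reached $Y_n\in[0,c]$, it proceeds as follows.
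\begin{enumerate}
\item Let $w_n:=\max\{w\le c:\Lambda_n(w,1)\ge D(Y_n)\}$.
\item If $w_n<c$, let $\theta_n:=1$ and let $\pi_n$ be the largest solution in $[0,1]$ of $\Lambda_n(w_n,\pi)=D(Y_n)$. If $w_n=c$, let $\pi_n:=1$ and $\theta_n:=D(Y_n)/\Lambda_n(c,1)$.
\item With probability $1-\theta_n$, stop at time $n$.
\item Otherwise observe $X_{n+1}$. Stop at time $n+1$ if $w_n+X_{n+1}>c$, and with probability $1-\pi_n$ if $w_n+X_{n+1}=c$. If the test has not stopped, set $Y_{n+1}:=(w_n+X_{n+1})^+$.
\end{enumerate}
These steps are well defined. The function $\Lambda_n(\cdot,1)$ is nonincreasing and left-continuous, with right limits $\Lambda_n(\cdot,0)$. Its limit at $-\infty$ is $d+\Exp_0[X_{n+1}\mid\cH_n]$. This exceeds $d$ unless $X_{n+1}=0$ conditionally a.s., in which case $w_n=Y_n$. In all cases,
\begin{equation}\label{budget}
\theta_n\Lambda_n(w_n,\pi_n)=D(Y_n).
\end{equation}
If $Y_n+X_{n+1}$ cannot leave $[0,c]$, then $w_n=Y_n$ and the step is an ordinary CUSUM step.

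Let $U_n$ be the pair of uniform variables used at time $n$, for the tie and for step (3). Then $\nu$ is a stopping time of $\cK_n:=\cH_n\vee\sigma(U_0,\dots,U_n)$.

\begin{lemma}\label{L2}
Suppose that, a.s., for all $n$ and all $x\ge0$, with $O:=(X_{n+1}-x)^+$,
\begin{align}
&\Exp_\infty[(e^O-1)(\beta(O)-\beta(b))\mid\cH_n]\le0,\label{A}\\
&\Exp_0[X_{n+1}\mid\cH_n]\le d\,\Pro_0(X_{n+1}>0\mid\cH_n).\label{B}
\end{align}
Let $A^0,A^\infty$ be nondecreasing $\{\cH_n\}$-adapted sequences starting at $0$. Assume that $u-A^0$ is a $\Pro_0$-martingale, $u+A^\infty$ is a $\Pro_\infty$-martingale, and $A^\infty_n\to\infty$ $\Pro_\infty$-a.s. Then
\[
\Exp_0[A^0_\nu-A^0_{n\wedge\nu}\mid\cK_n]\le d\quad\text{for all }n,\qquad \Exp_\infty[A^\infty_\nu]\ge\gamma .
\]
Conditions \eqref{A} and \eqref{B} hold if $-a\le X_n\le b$ for all $n$ and $d\ge d_*(a,b)$.
\end{lemma}

\begin{proof}
Let $D_n=D(Y_n)$ and $W_n=W(Y_n)$ if the test reaches $Y_n$, and let $D_n=W_n=0$ otherwise. Let $\bar D_n:=\Lambda_n(w_n,\pi_n)\ind{\nu>n}$. Then $0\le\bar D_n\le d$. This is clear from \eqref{budget} when $w_n<c$, and when $w_n=c$ condition \eqref{B} gives
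\[
\Lambda_n(c,1)\le\Exp_0[X_{n+1}\mid\cH_n]+d\,\Pro_0(X_{n+1}\le0\mid\cH_n)\le d .
\]
By the definition of $\Lambda_n$,
\begin{equation}\label{Dbar}
\bar D_n=\Exp_0[X_{n+1}\ind{\nu>n}+D_{n+1}\mid\cK_n].
\end{equation}
By \eqref{budget}, averaging $\bar D_{n+1}$ over the randomization in step (3) gives $D_{n+1}$. Hence $A^0_{n\wedge\nu}+\bar D_n$ is a $\Pro_0$-martingale, and monotone convergence yields the first assertion.

For the second assertion, define
\[
G(z):=\bigl(W(z^+)-e^zD(z^+)\bigr)\ind{z\le c}=\psi(z)+F(z)^--\psi(z)\ind{z>c},
\]
with $\psi$ as in Lemma \ref{L0}(d). Note that $G(c)=0$. Work on $\{\nu>n\}$, write $w=w_n$ and $X=X_{n+1}$, and let $\Exp^n_i$ denote conditional expectation given $\cK_n$. We treat the three terms of $G(w+X)$ in turn.

From $\Exp^n_\infty[e^X]=1$, $\Exp^n_\infty[Xe^X]=\Exp^n_0[X]$ and the formula for $F$,
\[
\Exp^n_\infty[\psi(w+X)]=\psi(w)+e^w\Exp^n_0[X]+\Exp^n_\infty[X].
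\]
By Lemma \ref{L0}(b) and Jensen's inequality, $\Exp^n_\infty[F(w+X)^-]\ge F(w)^-$. Finally, $\psi(w+X)\ind{w+X>c}=\psi(c+O)$ with $O=(X-(c-w))^+$. Unless $O=0$ conditionally a.s., consider the conditional law weighted by $e^O-1$ and normalized. Under it, the mean of $\beta(O)$ is at most $\beta(b)$ by \eqref{A}, so the mean of $O$ is at most $b$ by convexity. By \eqref{gb}, the mean of $g_O(c)$ is then at most $g_b(c)$. Thus \eqref{chord} gives $\Exp^n_\infty[\psi(c+O)]\le0$. Altogether,
\begin{equation}\label{key}
\Exp^n_\infty[G(w+X)-X]\ge G(w)+e^w\Exp^n_0[X].
\end{equation}

On $\{\nu>n\}$ we have $W_{n+1}=G(w+X)+e^{w+X}D_{n+1}$. This includes ties, because $W(c)=e^cD(c)$. So \eqref{Dbar} and \eqref{key} give
\[
\Exp^n_\infty[W_{n+1}-X]\ge G(w)+e^w\bar D_n .
\]
Now average over step (3). Either $\theta_n=1$ or $G(w)=G(c)=0$, so the right-hand side becomes
\[
G(w)+e^wD(Y_n)=\gamma+F(w)^+-e^wg(Y_n)\ge W(Y_n),
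\]
by \eqref{tan}. It follows that $\Exp_\infty[A^\infty_{n\wedge\nu}+W_n]$ is nondecreasing in $n$, and therefore
\[
\gamma\le\Exp_\infty[A^\infty_\nu]+\gamma\,\Pro_\infty(\nu\ge n).
\]
If $\nu<\infty$ $\Pro_\infty$-a.s., let $n\to\infty$. Otherwise $\Exp_\infty[A^\infty_\nu]=\infty$.

Suppose finally that $-a\le X\le b$. Then $O\le b$, which gives \eqref{A}. Let $\lambda=a/(e^a-1)\in[1-a/2,1]$, with $\lambda=1$ if $a=0$. The convex function $f(x)=x+\lambda(e^{-x}-1)$ vanishes at $-a$ and $0$. So $f\le0$ on $[-a,0]$, while on $[0,b]$
\[
f\le f(b)=(1-\lambda)b+\lambda g(b)\le d_*(a,b).
\]
Since $\Exp_0[X\mid\cH_n]=\Exp_0[f(X)\mid\cH_n]$, condition \eqref{B} follows.
\end{proof}

In continuous time we run this test on a sampled version of $u$. Some care is needed, because the change may occur between sampling times and $I^0$ may jump. Note that $v(\gamma)\ge d_*(a,b)$ implies $\gamma\ge v(\gamma)\ge\beta(b)$, so that $\uv_b(\gamma)$ is defined.

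\begin{lemma}\label{L3}
Let $\eta>0$ and $\gamma'>\gamma$ satisfy $v(\gamma')\ge d_*(a+\eta,b+\eta)$. Then every model of $\cC(a,b)$ has a rule $T$ with $\Gamma[T]\ge\gamma$ and $\cJ_M[T]\le\uv_{b+\eta}(\gamma')+\eta$.
\end{lemma}

\begin{proof}
Let $\sigma_0=0$ and $\sigma_{n+1}=\vartheta_n\wedge\rho_n$, where
\begin{align*}
\vartheta_n&:=\inf\{t>\sigma_n:|u_t-u_{\sigma_n}|>\eta\},\\
\rho_n&:=\inf\{t>\sigma_n:I^0_t-I^0_{\sigma_n}\ge\eta\}\wedge(\sigma_n+1).
\end{align*}
Then $\sigma_n\le n$, and $\sigma_n\uparrow\infty$ because the paths are c\`adl\`ag. The time $\rho_n$ is predictable, so there are stopping times $\rho_{n,j}\uparrow\rho_n$ with $\sigma_n\le\rho_{n,j}<\rho_n$. Put $\sigma_{n,j}:=\vartheta_n\wedge\rho_{n,j}$, which increases to $\sigma_{n+1}$. For $Z=u,I^0,I^\infty$, set
\begin{align*}
\cH_{2n}&:=\cF_{\sigma_n},&\cH_{2n+1}&:=\textstyle\bigvee_j\cF_{\sigma_{n,j}},\\
\hat Z_{2n}&:=Z_{\sigma_n},&\hat Z_{2n+1}&:=\textstyle\lim_jZ_{\sigma_{n,j}} .
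\end{align*}
The increments of $\hat u$ lie in $[-a-\eta,b+\eta]$, and $\hat I^0_{2n+1}-\hat I^0_{2n}\le\eta$.

The process $u$ is bounded on each $[0,\sigma_n]$. Optional sampling and martingale convergence thus show that $\hat u$ is the log-likelihood ratio along $\{\cH_n\}$, and that $\hat I^0,\hat I^\infty$ can serve as $A^0,A^\infty$ in Lemma \ref{L2}. Let $\nu$ be the compensated CUSUM test for $\hat u$ with parameters $b+\eta$ and $c=h_{b+\eta}^{-1}(\gamma')$. Lemma \ref{L2} applies, since $d=\uv_{b+\eta}(\gamma')\ge v(\gamma')$.

Let $\{\cG_t\}$ be obtained from $\{\cF_t\}$ by revealing $U_{2n}$ and $U_{2n+1}$ at time $\sigma_n$. An odd index need not correspond to a stopping time, so we anticipate the events $B_n:=\{\nu=2n+1\}$. For $m\ge1$, let $j_n$ be the first $j\ge m$ such that
\[
\Pro_\infty\bigl(B_n\bigm|\cF_{\sigma_{n,j}}\vee\sigma(U_0,\dots,U_{2n+1})\bigr)>1-2^{-n-m}.
\]
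By L\'evy's zero--one law and local equivalence, $j_n<\infty$ a.s.\ on $B_n$ under both measures. Moreover, $\Pro_\infty(\{j_n<\infty\}\setminus B_n)\le2^{-n-m}$. Let $T_m$ be the smallest, over all $n$, of the times $\sigma_n$ on $\{\nu=2n\}$ and $\sigma_{n,j_n}$ on $\{j_n<\infty\}$. This is a $\{\cG_t\}$-stopping time with $I^0_{T_m}\le\hat I^0_\nu$.

On the event $\{\sigma_n\le\tau<\sigma_{n+1}\}$,
\[
(I^0_{T_m}-I^0_\tau)^+\le\eta+\hat I^0_\nu-\hat I^0_{(2n+1)\wedge\nu}.
\]
This event is the union over $j$ of $\{\sigma_n\le\tau<\sigma_{n,j}\}$, so its intersection with any set of $\cG_\tau$ belongs to $\cK_{2n+1}$. Lemma \ref{L2} now gives $\cJ_M[T_m]\le\eta+d$.

By the Borel--Cantelli lemma, $\Pro_\infty$-a.s.\ for all large $m$, the index $j_n$ is finite only if $B_n$ occurs. Hence $I^\infty_{T_m}\to\hat I^\infty_\nu$, and Fatou's lemma gives $\liminf_m\Gamma[T_m]\ge\gamma'>\gamma$. Take $T=T_m$ with $m$ large.
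\end{proof}

\begin{proof}[Proof of Theorem \ref{MAIN}]
(i) Let $\Gamma[T]\ge\gamma$ and $J=\cJ_M[T]<\infty$. Apply Lemma \ref{L1} with $z=z_a$. Since $\Delta\ell\le a$, Lemma \ref{L0}(c) and \eqref{mass} give
\[
\Exp_\infty[\Pi_S]\le e^zg(z)\bigl(\Exp_\infty[e^{y_S}]-1\bigr).
\]
Define $k\ge0$ by $g(k)=J+g(z)$. As $F(z)-e^zg(z)=-h(z)$, inequalities \eqref{low} and \eqref{tan} yield
\[
\Gamma[S]+h(z)\le\Exp_\infty[g(k)e^{z+y_S}-F(z+y_S)]\le h(k).
\]
Letting $S\uparrow T$ we obtain $\gamma+h(z)\le h(k)$, that is, $J\ge\lv_a(\gamma)$. The second inequality holds because $v$ is increasing and $g(z_a)\le z_a^2/2\le a^2/18$.

(ii) For $\gamma'>\gamma$, Lemma \ref{L3} applies to all small $\eta$. Let $\eta\downarrow0$ and then $\gamma'\downarrow\gamma$ to get $V(\gamma)\le\uv_b(\gamma)$. The remaining assertions follow from Lemmas \ref{L0}(d) and \ref{L2}.

(iii) The Brownian model belongs to every class and has $V=v$. This settles the minimum when $a=0$ and the supremum when $b=0$. The other cases are Propositions \ref{best} and \ref{worst} below.

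The last statement of the theorem is a change of units.
\end{proof}

\subsection{The case of counting processes}
Let $Z$ be a counting process whose intensity changes from $\lambda_t$ to $\lambda_te^{\phi_t}$, where $\lambda$ and $\phi$ are predictable, $-a\le\phi\le b$, and the two laws are locally equivalent. Then
\begin{gather*}
u_t=\int_0^t\phi_s\,dZ_s-\int_0^t(e^{\phi_s}-1)\lambda_s\,ds,\\
I^0_t=\int_0^te^{\phi_s}g(\phi_s)\lambda_s\,ds,\qquad I^\infty_t=\int_0^th(\phi_s)\lambda_s\,ds .
\end{gather*}
Theorem \ref{MAIN} applies as soon as $I^\infty$ diverges. The ratio of the intensities, which is constant in \cite{els}, may depend on the past in any way. Counting processes also provide the extremal models.

\begin{proposition}\label{best}
For every $a>0$ there is a model in $\cC(a,0)$ with $V(\gamma)=\lv_a(\gamma)$ for all $\gamma>0$. In this model the CUSUM test is optimal.
\end{proposition}

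\begin{proof}
Let $z=z_a$ and $\lambda=(e^z-1)/g(a)$. Let $B$ be a Brownian motion with drift $-1/2$ under $\Pro_\infty$ and $1/2$ under $\Pro_0$, and put $K_t=-\inf_{s\le t}B_s$. Let $\mathcal N$ be an independent Poisson process with rate $\lambda$ under $\Pro_\infty$ and $\lambda e^{-a}$ under $\Pro_0$. We observe $B_t$ and $Z_t=\mathcal N_{K_t}$. Given $B$, observing $Z$ on $[0,t]$ amounts to observing $\mathcal N$ on $[0,K_t]$. Hence, with $p=\lambda(1-e^{-a})$,
\begin{gather*}
u=B-aZ+pK,\\
I^0_t=\tfrac t2+\lambda e^{-a}h(a)K_t=\tfrac t2+g'(z)K_t,\qquad
I^\infty_t=\tfrac t2+\lambda g(a)K_t=\tfrac t2+h'(z)K_t .
\end{gather*}
The inequality $p\le1$ is equivalent to $e^z(1-e^{-a})\le a$. This in turn reduces to $a\le2\sinh(a/2)$, so it holds. Thus $(1-p)K+aZ$ is nondecreasing, and it grows only when $B+K=0$. It therefore equals $\ell$, and $y=B+K$.

By It\^o's formula, $g(z+y)-I^0$ and $h(z+y)-I^\infty$ are local martingales under $\Pro_0$ and $\Pro_\infty$ respectively. As $S_k<\infty$ a.s.\ and $y_{S_k}=k$,
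\[
\cJ_M[S_k]=g(z+k)-g(z),\qquad\Gamma[S_k]=h(z+k)-h(z).
\]
So $\cJ_M[S_k]=\lv_a(\Gamma[S_k])$ for every $k>0$, and Theorem \ref{MAIN}(i) completes the proof.
\end{proof}

For the upper curve we use a model in which $y$ can rise above a level $c$ only by landing at $c+b'$. Fix $c>0$ and $0<b'<b$, let $\eta=b-b'$, and define
\begin{equation}\label{gap}
\phi(y):=\begin{cases}c+b'-y,&c-\eta<y\le c,\\ \eta,&\text{otherwise.}\end{cases}
\end{equation}
Let $Z$ have intensity $1$ under $\Pro_\infty$ and $e^{\phi(y_{t-})}$ under $\Pro_0$. Here $y$ starts at $0$ and jumps by $\phi(y_{t-})$ at the points of $Z$. Between them it decreases at speed $e^{\phi(y)}-1$ until it reaches $0$. Then $y$ is the CUSUM statistic of this model. Since $\min\{b',\eta\}\le\phi\le b$, the model belongs to $\cC(0,b)$.

\begin{proposition}\label{worst}
If $b>0$ and $\gamma\ge\beta(b)$, the supremum of $V(\gamma)$ over $\cC(0,b)$ is at least $\uv_b(\gamma)$.
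\end{proposition}

\begin{proof}
Use \eqref{gap} with $c=h_{b'}^{-1}(\gamma)$. Let $d$ and $\psi$ be as in Lemma \ref{L0}(d), with $b'$ in place of $b$. The function $\chi(y):=\psi(y)\ind{y>c}$ is continuous, and $\chi\le\psi$ on $[0,\infty)$. Under $\Pro_\infty$, the drift of $\chi(y_t)$ is
\[
\chi(y+\phi(y))-\chi(y)-(e^{\phi(y)}-1)\chi'(y-).
\]
It vanishes for $y\le c$, because the jump lands in $[0,c]\cup\{c+b'\}$. It is nonnegative for $y>c$, because $\psi$ is convex in $e^y$ there. As $y_t\le bZ_t$, the process $\chi(y_t)$ is a true submartingale. Hence $\Exp_\infty[\psi(y_S)]\ge0$ for every bounded stopping time $S$.

Suppose that $J=\cJ_M[T]<d$. In Lemma \ref{L1} with $z=0$ we have $\Pi=0$, so
\[
\Gamma[S]\le\gamma-\Exp_\infty[\psi(y_S)]-(d-J)\Exp_\infty[e^{y_S}]\le\gamma-(d-J).
\]
Thus $\Gamma[T]<\gamma$. This proves $V(\gamma)\ge\uv_{b'}(\gamma)$, and we let $b'\uparrow b$.
\end{proof}

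The same construction shows that the ordinary CUSUM test does not achieve the second-order bound, however its threshold is tuned.

\begin{proposition}\label{plain}
Let $b,\gamma,\epsilon>0$ and $k=h^{-1}(\gamma)$. There is a model in $\cC(0,b)$ in which every CUSUM test with $\Gamma[S_x]\ge\gamma$ has
\[
\cJ_M[S_x]\ge g(k+b)-\epsilon\ge v(\gamma)+(1-e^{-k})\,b-\epsilon .
\]
\end{proposition}

\begin{proof}
Choose $0<c<k$ and $0<b'<b$ with $g(c+b')\ge g(k+b)-\epsilon$, and $p\in(0,1)$ with $h(c)+p\,h(c+b)<\gamma$. On an event of $\cF_0$ of probability $p$, let the observations follow \eqref{gap}. On its complement, let them follow the Brownian model. In both cases $\ell$ is continuous and $I^0,I^\infty$ diverge. So \eqref{cus} shows that $S_x$ is a.s.\ finite and
\[
\Gamma[S_x]=\Exp_\infty[h(y_{S_x})],\qquad\Exp_0[I^0_{S_x}\mid\cF_0]=\Exp_0[g(y_{S_x})\mid\cF_0].
\]
If $x\le c$, then $\Gamma[S_x]\le h(c)+p\,h(c+b)<\gamma$. If $x>c$, then $y_{S_x}\ge c+b'$ on the event of probability $p$, so $\cJ_M[S_x]\ge g(c+b')$. The last inequality of the statement is the convexity of $g$.
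\end{proof}

\section{The case of sampled fractional diffusion-type processes}
\subsection{The discrete-time model}
Let $B^H$ be a fractional Brownian motion (fBm) with Hurst index $H\in(0,1)$, that is, a centered Gaussian process with $B^H_0=0$ and $\Exp(B^H_t-B^H_s)^2=|t-s|^{2H}$. We observe $\xi$ at the times $n\Delta$, and $\cH_n$ is generated by the first $n$ observations. Under $\Pro_\infty$, $\xi$ is a fBm. Under $\Pro_0$,
\begin{equation}\label{euler}
\xi_{n\Delta}-\xi_{(n-1)\Delta}=\mu_{n-1}\Delta+B^H_{n\Delta}-B^H_{(n-1)\Delta},
\end{equation}
where $\{\mu_n\}$ is adapted. This is the discrete counterpart of the model in \cite[Section 3]{cf}. As there, the change switches the conditional law of the observations given their past.

For $\Delta=1$, let $r_{n,j}$ be the coefficients in the regression of the $n$th increment of $B^H$ on the earlier ones, and let $s_n^2$ be the residual variance. By self-similarity, the conditional law of $X_n$ given $\cH_{n-1}$ is
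\begin{equation}\label{gauss}
N(-\delta_n^2/2,\delta_n^2)\ \text{ under }\Pro_\infty,\qquad N(\delta_n^2/2,\delta_n^2)\ \text{ under }\Pro_0,
\end{equation}
where $\delta_n=\Delta^{1-H}s_n^{-1}\bigl|\mu_{n-1}-\sum_{j<n}r_{n,j}\mu_{j-1}\bigr|$.

\subsection{Conditionally Gaussian observations}
The increments in \eqref{gauss} are unbounded, but Lemmas \ref{L1} and \ref{L2} still apply. They show that the optimal delay differs from $v(\gamma)$ by at most the largest information carried by one observation.

\begin{theorem}\label{main}
Consider any discrete-time model satisfying \eqref{gauss}, where $\delta_n$ is $\cH_{n-1}$-measurable, $0\le\delta_n\le\delta$ and $\sum_n\delta_n^2=\infty$ $\Pro_\infty$-a.s. Then
\[
V(\gamma)\ge v(\gamma)-\delta^2/2\qquad\text{for all }\gamma>0 .
\]
If $v(\gamma)\ge\delta^2$, the compensated CUSUM test with $\beta(b)=\delta^2/2$ and $h_b(c)=\gamma$ satisfies
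\[
\Gamma[\nu]\ge\gamma,\qquad\cJ_M[\nu]\le v(\gamma)+\delta^2/2 .
\]
\end{theorem}

\begin{proof}
Fix $x\ge0$ and condition on $\cH_{n-1}$, with $\delta_n>0$. Weight the $\Pro_\infty$-law of $O=(X_n-x)^+$ by $e^O-1$, and that of $O'=(X_n+x)^-$ by $1-e^{-O'}$. Both weighted laws have density on $(0,\infty)$ proportional to
\[
\sinh(s/2)\,e^{-s^2/(2\delta_n^2)}\,e^{-sx/\delta_n^2}.
\]
The last factor is nonincreasing and $\beta$ is increasing, so the mean of $\beta$ is largest at $x=0$. Let $Q=\int_0^\infty\sinh(s/2)e^{-s^2/(2\delta_n^2)}ds$, and note that $Q\ge\delta_n^2/2$. Integrating by parts, the mean of $\beta$ at $x=0$ is
\[
\frac1Q\int_0^\infty s\cosh(s/2)\,e^{-s^2/(2\delta_n^2)}ds-2=\frac{\delta_n^2}Q+\frac{\delta_n^2}2-2\le\frac{\delta^2}2 .
\]
This proves \eqref{A}, and also
\begin{equation}\label{under}
\Exp_\infty[(1-e^{-O'})(\beta(O')-\delta^2/2)\mid\cH_{n-1}]\le0 .
\end{equation}
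Condition \eqref{B} holds because $\Pro_0(X_n>0\mid\cH_{n-1})\ge1/2$ and $d\ge v(\gamma)\ge\delta^2$. All three inequalities are trivial when $\delta_n=0$. The statement about $\nu$ now follows from Lemmas \ref{L2} and \ref{L0}(d).

For the lower bound, use Lemma \ref{L1} with $z=0$. Here $\Delta\ell_n=(X_n+y_{n-1})^-$ and $\Pi_S=\sum_{n\le S}(1-e^{-\Delta\ell_n})\beta(\Delta\ell_n)$. Since $\{S\ge n\}\in\cH_{n-1}\vee\sigma(U)$, relations \eqref{under} and \eqref{mass} give $\Exp_\infty[\Pi_S]\le\frac12\delta^2\,\Exp_\infty[e^{y_S}]$. By \eqref{low} and \eqref{tan}, $\Gamma[S]\le h(k)$, where $g(k)=J+\delta^2/2$. Let $S\uparrow T$.
\end{proof}

\subsubsection{Linear drift}
For $H=1/2$ we have $\delta_n^2=\mu_{n-1}^2\Delta$, so the theorem covers every bounded adapted drift with $\sum\mu_n^2=\infty$ $\Pro_\infty$-a.s. For $H>1/2$ and constant drift, \eqref{euler} is exactly a sampled fBm with linear drift, and we obtain the following rate.

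\begin{corollary}
Let $1/2<H<1$ and $\mu_n\equiv\mu\ne0$. Then Theorem \ref{main} applies with $\delta^2=C_H\,\mu^2\Delta^{2-2H}$, where $C_H$ depends only on $H$.
\end{corollary}

\begin{proof}
By the formula for $\delta_n$, we may take $\mu=\Delta=1$. We use two published facts. By \cite{nvv}, there are positive constants $c_H,\lambda_H$ such that
\[
M_t:=\int_0^tk_t(s)\,dB^H_s,\qquad k_t(s):=c_H^{-1}\bigl(s(t-s)\bigr)^{1/2-H},
\]
satisfies $\Exp[M_tB^H_s]=s$ for $s\le t$, and $\Exp[M_t^2]=\lambda_H^{-1}t^{2-2H}$. By \cite{mmv}, $\Exp(\int f\,dB^H)^2\le C\|f\|_{L^{1/H}}^2$ for deterministic $f$. Here and below, $C$ depends only on $H$.

Let $\hat M_n$ be the projection of $M_n$ on the span of $B^H_1,\dots,B^H_n$, and let $e_n=\Exp(M_n-\hat M_n)^2$. Since $\Exp[\hat M_nB^H_j]=j$ for $j\le n$, we have $u_n=\hat M_n-\frac12\Exp[\hat M_n^2]$ under $\Pro_\infty$. Therefore
\[
\sum_{j\le n}\delta_j^2=\lambda_H^{-1}n^{2-2H}-e_n,\qquad\delta_n^2\le\lambda_H^{-1}+e_{n-1},
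\]
and it suffices to show that $\{e_n\}$ is bounded.

For $n\ge2$ and $x=\min\{s,n-s\}$, we have $k_n(s)\le Cx^{1/2-H}$ and $|k_n'(s)|\le Cx^{-1/2-H}$. Let $f=k_n(j)$ on $(j,j+1]$ for $1\le j\le n-2$, and $f=0$ elsewhere. Then $\int f\,dB^H$ lies in the span of the observations, so $e_n\le C\|k_n-f\|^2_{L^{1/H}}$. Finally,
\[
\int_0^n|k_n-f|^{1/H}ds\le C\Bigl(\int_0^1x^{\frac1{2H}-1}dx+\sum_{j\ge1}j^{-1-\frac1{2H}}\Bigr)<\infty .\qedhere
\]
\end{proof}

\subsubsection{Lorden's original criterion}
Suppose now that $u$ is continuous with $\langle u\rangle_t=2\kappa t$, $\kappa>0$. By \cite[Corollary 3.4]{cf}, this is the case for a fBm with a polynomial drift of exponent $H+1/2$. Under continuous monitoring, the optimal value of $\cJ_L$ is $v(\kappa\gamma)/\kappa$. Irregular sampling of $u$ costs at most two sampling steps.

\begin{corollary}
Let $0=t_0<t_1<\cdots$ be deterministic times with $t_n\to\infty$ and $t_n-t_{n-1}\le\Delta$. If $v(\kappa\gamma)/\kappa\ge2\Delta$, there is a rule $T$ that uses the observations only through $\{u_{t_n}\}$ and satisfies
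\[
\Exp_\infty[T]\ge\gamma,\qquad\cJ_L[T]\le v(\kappa\gamma)/\kappa+2\Delta .
\]
\end{corollary}

\begin{proof}
By L\'evy's characterization, \eqref{gauss} holds for $\cH_n=\cF_{t_n}$ with $\delta_n^2=2\kappa(t_n-t_{n-1})$. Let $\nu$ be the test of Theorem \ref{main} for the level $\kappa\gamma$ and $\delta^2=2\kappa\Delta$, and let $T=t_\nu$. Since the $\delta_n$ are deterministic, $T$ uses only the sampled values of $u$. We have $\Exp_\infty[T]\ge\gamma$, and the conditional delay from any $t_n$ is at most $v(\kappa\gamma)/\kappa+\Delta$. A change in $(t_{n-1},t_n]$ adds at most $\Delta$.
\end{proof}

\section{Conclusions}
The model-free optimal delay found in \cite{m04,cf} for continuous likelihood ratios persists in the presence of jumps, up to an error that is quadratic in their size and uniform in the false alarm level. We determined the exact extremes of this error over all models with given jump bounds. The upper extreme is guaranteed by a corrected CUSUM recursion that needs only the conditional law of the next observation, while the ordinary CUSUM test can incur an error of first order. For conditionally Gaussian data the error is at most the information in one observation, which is of order $\Delta^{2-2H}$ for a sampled fBm with linear drift and $H\ge1/2$.

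The bounds are sharp over the class $\cC(a,b)$, and we do not claim that the compensated test is optimal in each of its models. In continuous time our rules approach the upper bound but are not shown to attain it. We have not determined the exact supremum when $v(\gamma)<d_*(a,b)$.

\end{document}
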